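# The Trade-off between Factorizations and Back-Substitutions in Deterministic Methods for Robust Linear Regression

Claude

*Autonomous unpublished manuscript*

We ask what a robust regression solver gains from each new factorization of a weighted normal matrix $A^THA$. The loss is convex and asymptotically linear, like the $\ell_1$, Huber, Fair and logistic functions. The error $\varepsilon$ is measured relative to a bound on the $\ell_1$ norm of the optimal residual. We consider deterministic methods, in exact arithmetic, that access the $m\times n$ matrix $A$ only through products and through back-substitutions with at most $F$ adaptively chosen factorizations.

For $n\le m/2$ and $\varepsilon\le 1/20$ we determine the worst-case number of these operations within a factor $O(F^3)$, and hence within a constant for every fixed $F$. If also $\varepsilon\ge m^{-1/4}$ and $n\ge\sqrt m$, it is of order $m^{1/3}\varepsilon^{-\alpha}$, with $\alpha=2/3,\,4/9,\,8/21,\dots$ for $F=1,2,3,\dots$. For $n=\lfloor m/2\rfloor$ and $\varepsilon=m^{-p}$ with fixed $p>1/2$, reaching $\sqrt m\,(\log m)^{O(1)}$ operations takes $\Theta(\log m/\log\log m)$ factorizations.

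## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ be a design matrix of rank $n$, let $y\in\mathbb R^m$ hold the observations, and write $r(x)=y-Ax$. A robust estimate of the parameters solves

$$\min_x\ f(x)=\sum_{j=1}^m\rho(r_j(x)),\tag{1}$$

where $\rho$ grows only linearly, so that large residuals have bounded influence. Newton's method and iteratively reweighted least squares (IRLS) reduce (1) to a sequence of linear systems with matrices $A^THA$, where $H$ is diagonal and changes at every step.

A factorization usually costs far more than a back-substitution. Baryamureeba and Steihaug (2006) therefore proposed to keep the factorization of $A^TA$, or of an earlier $A^THA$, and to use it as a preconditioner after correcting a few rows. They bounded the spectra of the individual preconditioned systems. Their stated aim was to make do with fewer factorizations, which raises a question about the whole computation: *if only $F$ factorizations are allowed, how many back-substitutions are needed?*

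We answer this question for deterministic methods that treat $A$ and its factorizations as black boxes. With about $N$ back-substitutions, one more factorization takes the attainable error from $\delta$ to

$$\varphi_N(\delta)=\min\Big\{\Big(\frac{\delta m}{N^3}\Big)^{1/2},\ \frac{\delta m}{N^2}\Big\}.\tag{2}$$

We construct a method that follows this recursion, starting from $\delta=1$. We also prove that no choice of positive weights, row corrections or outer iteration does better in the worst case, apart from a factor polynomial in $F$ in the operation count, until that count is large enough to read off $A$.

Section 2 defines the model, states the theorems and relates them to earlier work. Section 3 constructs the preconditioners, and Section 4 counts the work. Section 5 proves the lower bound, and Section 6 concludes.

The notation is as follows. An unmarked norm is Euclidean, and $t_+=\max\{t,0\}$. The indicator vector of an index set $T$ is $\mathbf 1_T$, and $\mathbf 1$ is the vector of ones. A *weight matrix* is a positive definite diagonal matrix. Arithmetic, including square roots, is exact.

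## 2. Problem Formulation

### 2.1 Loss Functions and Accuracy

We assume throughout that

$$\rho:\mathbb R\to\mathbb R\ \text{ is convex},\qquad \rho(0)=0,\qquad \lim_{|z|\to\infty}\rho(z)/|z|=1.\tag{3}$$

Then $\rho$ is 1-Lipschitz and $f$ attains its minimum $f^*$. After multiplication by a constant, (3) covers $|z|$ and the Huber, Fair and logistic functions, with any tuning constant and known scale (Huber, 1981). It excludes the nonconvex Talwar function.

An *instance* consists of $A$, $y$ and a number $D>0$ such that some minimizer $x^*$ has $\|r(x^*)\|_1\le D$. An *$\varepsilon$-solution* is a vector $x$ with $f(x)\le f^*+\varepsilon D$.

### 2.2 General Iterative Scheme

A *method* is a deterministic procedure that is given $m,n,\rho,y,D$ and $\varepsilon$. It learns about $A$ only through *calls* of three kinds:

1. a product $Ax$;
2. a product $A^Tv$;
3. a back-substitution $(A^THA)^{-1}h$, with $H$ a weight matrix.

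The vectors and weights may depend in any way on earlier answers, and all other computation is unrestricted. The number of *factorizations* is the number of distinct matrices $H$ used. Old factorizations remain available.

The scheme includes conjugate gradients with low-rank corrected preconditioners. Indeed, if $K$ differs from a factored $H$ in $q$ diagonal entries, the Sherman–Morrison–Woodbury formula applies $(A^TKA)^{-1}$ with $O(1)$ calls after a setup of $O(q)$ calls.

### 2.3 The Trade-off

For $N\ge m^{1/3}$ put $\varepsilon_0(N)=1$ and $\varepsilon_i(N)=\varphi_N(\varepsilon_{i-1}(N))$. This sequence is nonincreasing. The second term in (2) is the smaller one exactly when $\delta\le N/m$, so the recursion uses the first term for some steps and the second thereafter. With $\gamma_k=1-2^{-k}$ this gives

$$\varepsilon_F(N)=\min_{0\le k\le F}\ (m/N^3)^{\gamma_k}(m/N^2)^{F-k}.\tag{4}$$

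For $F\ge1$ and $0<\varepsilon\le1$, the equation $\varepsilon_F(N)=\varepsilon$ has the unique solution

$$N_F=N_F(m,\varepsilon)=\min_{0\le k\le F}\Big(\frac{m^{F-k+\gamma_k}}{\varepsilon}\Big)^{1/(2(F-k)+3\gamma_k)}\ \ge\ m^{1/3}.\tag{5}$$

**Theorem 2.1.** *Let $\rho$ satisfy (3), let $F\ge1$ and let $0<\varepsilon\le1$. There is a method that finds an $\varepsilon$-solution of every instance with at most $F$ factorizations, the first being that of $A^TA$, and $O(FN_F)$ calls. Outside the calls it uses $O(m+N_F^2)$ storage and $O(FN_F(m+N_F^2))$ arithmetic operations and chord evaluations.*

A chord evaluation is a scalar computation involving only $\rho$; see Section 3.1.

**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. Let $\rho$ satisfy (3), and let $F\ge1$, $n\le m/2$ and $0<\varepsilon\le1/20$. Every method that finds an $\varepsilon$-solution of all $m\times n$ instances with at most $F$ factorizations makes at least*

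$$c\,\min\{n,N_F\}/F^2-1$$

*calls on some instance.*

Since $n$ products reveal $A$, the optimal number of calls in this range is $\Theta(\min\{n,N_F\})$ for each fixed $F$. We record three consequences, taking $n=\lfloor m/2\rfloor$ in the lower bounds.

**(i) Moderate accuracy.** If $N\le\sqrt m$, the minimum in (4) is attained at $k=F$. Hence, for $\varepsilon\ge m^{-1/4}$,

$$N_F=m^{1/3}\varepsilon^{-\alpha_F},\qquad \alpha_F=\frac13+\frac1{3(2^F-1)}.$$

Table 1: Optimal exponent of $1/\varepsilon$ for $\varepsilon\ge m^{-1/4}$.

| Factorizations $F$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Exponent $\alpha_F$ | 2/3 | 4/9 | 8/21 | 16/45 |

Thus the constant preconditioner $A^TA$, even with downdates, is polynomially worse than a method that refactors once. For every $\varepsilon\le1/4$, the term $k=F$ in (5) shows that $\lceil\log_2\log_2(1/\varepsilon)\rceil$ factorizations and $O((m/\varepsilon)^{1/3}\log\log(1/\varepsilon))$ calls suffice.

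**(ii) High accuracy.** Since $3\gamma_k\le2k$, formula (5) gives, for $\varepsilon\le m^{-1/2}$,

$$\sqrt m\,(\varepsilon\sqrt m)^{-1/(2F)}\ \le\ N_F\ \le\ \sqrt m\,\varepsilon^{-1/(2F)}.$$

Let $\varepsilon=m^{-p}$, with $p>1/2$ and $0<\eta<1/2$ fixed. To finish in $O(m^{1/2+\eta})$ calls, $\lceil p/(2\eta)\rceil$ factorizations suffice and $(p-\frac12)/(2\eta)$ are necessary. To finish in $\sqrt m\,(\log m)^{O(1)}$ calls, $\Theta(\log m/\log\log m)$ factorizations are necessary and sufficient.

**(iii) Unknown $D$.** We have $|z|\le2\rho(z)+s$, with $s=0$ for $\rho=|z|$, and with $s=1$ for the Huber, Fair and logistic functions with unit tuning constant and scale. So $D(x)=2f(x)+sm$ is an admissible bound for any $x$.

The least squares solution has $D(x)\le3\sqrt m\,D(x^*)$, and a $\frac14$-solution $x^+$ has $D(x^+)\le D(x^*)+D(x)/2$. Hence $O(\log m)$ runs sharing the factorization of $A^TA$ give $D\le3D(x^*)$. At the price of $O(m^{1/3}\log m)$ extra calls, Theorem 2.1 therefore yields $f(x)-f^*\le\varepsilon(f^*+sm)$ without knowledge of $D$.

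### 2.4 Earlier Work

Low-rank updating of a factorization within an interior point method goes back to Karmarkar (1984). Nesterov and Nemirovskii (1994), Wang and O'Leary (1995) and Baryamureeba et al. (1999) combined old factorizations with inner iterations.

For $\ell_1$ regression the exponent $1/3$ comes from Christiano et al. (2011) and Chin et al. (2013). Ene and Vladu (2019) need about $m^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2}$ least squares solves, up to logarithms, each with new weights. By (i) and (iii), two factorizations already give a better dependence on $\varepsilon$. When $m\gg n$, methods that use randomization or leverage scores have bounds in terms of $n$ (Lee and Sidford, 2019). Theorem 2.2 does not apply to them.

The rate $1/T^3$ after $T$ gradient queries on an $\ell_1$ ball was recently obtained for quadratics by Ouyang (2026). Martínez-Rubio et al. (2026) and Loginov et al. (2026) obtained it, up to logarithms, for smooth functions. For the $\ell_1$ and Huber losses, the exponents in our upper bound for $F=1$ can be derived from that rate, and we do not claim them as new.

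Nor is it new that one inverse can serve a long nonlinear iteration. This idea appears in the projection and rescaling method of Chubanov (2015), in the central path rescaling of Xiong and Freund (2024), and in the recent algorithm for linear programming in matrix multiplication time (arXiv:2612.24403). Our contribution is the dependence on $F$, with bounds that match. We know of no earlier lower bound that limits the number of adaptively chosen weightings.

Our inner iteration is a variant of Douglas–Rachford splitting (Lions and Mercier, 1979), which Lin et al. (2021) applied to barrier problems. The lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin (1983), together with the coordinate-freezing device of discrepancy theory (Beck and Fiala, 1981; Lovett and Meka, 2015).

## 3. Preconditioner

This section and the next prove Theorem 2.1. Replacing $y$ by $(m/D)y$ and $\rho(z)$ by $(m/D)\rho(Dz/m)$, we may assume $D=m$. Fix a minimizer with $r^*=r(x^*)$ and $\|r^*\|_1\le m$. Fix also $v^*$ with $v_j^*\in\partial\rho(r_j^*)$ and $A^Tv^*=0$. For the analysis define

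$$\Gamma_j(z)=\rho(z)-\rho(r_j^*)-v_j^*(z-r_j^*),\qquad \Phi_j(z,d)=\max_{|t|\le d}\Gamma_j(z+t).$$

Each $\Gamma_j$ is convex, nonnegative and 2-Lipschitz, and $f(x)-f^*=\sum_j\Gamma_j(r_j(x))$. Each $\Phi_j$ is jointly convex and is nondecreasing in $d$. For $d,d'\ge0$,

$$\Phi_j(z+t,d)\le\Phi_j(z,d+d')+2(|t|-d')_+.\tag{6}$$

### 3.1 Chords

Fix $\mu>0$. A *chord* is a quadruple $(r,v,a,b)$ with

$$a,b>0,\qquad ab=\mu,\qquad v+b\in\partial\rho(r+a),\qquad v-b\in\partial\rho(r-a).$$

**Lemma 3.1.** *For every $h>0$ and real $w$ there is a chord with $hr+v/h=w$. For any chord and any $j$, the number $E_j=(r-r_j^*)(v-v_j^*)+\mu$ satisfies*

$$0\le\Phi_j(r,a)\le2E_j,\qquad b\,|r-r_j^*|\le E_j+\mu.\tag{7}$$

**Proof:** The graph of $\partial\rho$ is parametrized by the value of $hr+v/h$, and both coordinates are continuous and nondecreasing in this parameter. Take the two points with parameters $w\pm t$. Let $(r,v)$ be their midpoint and $(a,b)$ half their difference. The product $ab$ is continuous in $t$ and vanishes at $t=0$. By (3) it tends to infinity with $t$, so it takes the value $\mu$.

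Write $\Delta r=r-r_j^*$ and $\Delta v=v-v_j^*$. The subgradient inequality gives

$$0\le\Gamma_j(r\pm a)\le(\Delta r\pm a)(\Delta v\pm b).$$

The two right-hand sides sum to $2E_j$, which proves the first bound. If $|\Delta r|\le a$, then $b|\Delta r|\le\mu$. If $\Delta r>a$, the display forces $\Delta v\ge b$, so $E_j\ge b\Delta r$. The case $\Delta r<-a$ is symmetric. ∎

Finding such a chord is a *chord evaluation*. For $|z|$ and the Huber function it amounts to solving a piecewise quadratic equation in one unknown.

### 3.2 Iterating with a Fixed Factorization

Fix a weight matrix $H$ and put

$$R=2H^{1/2}A(A^THA)^{-1}A^TH^{1/2}-I.$$

This matrix is symmetric and orthogonal. Given $w\in\mathbb R^m$, choose a chord $(r_j,v_j,a_j,b_j)$ in every row so that $w=H^{1/2}r+H^{-1/2}v$. Define

$$z=H^{1/2}r-H^{-1/2}v,\qquad x=(A^THA)^{-1}A^T\big(H(y-r)+v\big),$$

$$g=2H^{1/2}\big(r-r(x)\big)=w-Rz-(I-R)H^{1/2}y.\tag{8}$$

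The same formulas applied to $(r^*,v^*)$ define $w^*$ and $z^*$, and give $x=x^*$ and $g=0$. Hence $w-w^*-g=R(z-z^*)$. Taking squared norms and writing $E=\sum_jE_j$, we obtain

$$g^T(w-w^*)=\tfrac12\|g\|^2+2E-2m\mu.\tag{9}$$

The basic step is $w\leftarrow w-g/2$. The rows that have moved far from their starting values form a small set, and we update them more often. It is convenient to describe this with a time variable.

**Algorithm 3.1 Inner Iteration.** Given $H$, $w^0$, $B>0$ and an integer $N\ge1$, set $\mu=B^2/m$. Write $w=w^0+u$. Start with $u=0$ and every row at level 0. For times $0\le t\le53N$ do the following.

1. Each row divides time into consecutive *periods*. A period begun at level $\ell$ has length $4^{-\ell}$, and $u_j$ is constant during it.
2. Let $g(t)$ be given by (8), and let $\lambda(t)=B/\max\{B,\|g(t)\|\}$.
3. At the end of a period $\mathcal I$ of row $j$ at level $\ell$, set
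$$u_j\leftarrow u_j-\tfrac12\,4^\ell\int_{\mathcal I}\lambda g_j\,dt.$$
If now $|u_j|\ge3^\ell B$, raise the level of row $j$ by one.

All integrands are piecewise constant. A bar will denote the time average over $[0,53N]$ with weight $\lambda$.

**Lemma 3.2.** *Suppose that $w^*-w^0=u'+u''$ with $\|u'\|_1\le NB$ and $\|u''\|^2\le NB^2$. Then Algorithm 3.1 ends after finitely many periods, and*

$$\bar E\le\tfrac{13}2B^2,\qquad\|\bar g\|_\infty\le 9B/N,\qquad\|\bar g\|^2\le104B^2/N.\tag{10}$$

*The number $q_\ell$ of rows that reach level $\ell\ge1$ is at most $312N(4/9)^{\ell-1}$.*

**Proof:** Stop at any time $t\le 53N$ reached after finitely many periods. For the analysis, close each unfinished period with the update in step 3, integrating over its elapsed part and raising no levels.

Consider row $j$, with current level $\ell$. Let $u^{(i)}$ be the value produced by its last update at level $i$, for $0\le i\le\ell$. An update changes $u_j$ by at most $B/2$. Hence $|u^{(i)}|\le\frac32 3^iB$ for all $i$, while $|u^{(i)}|\ge3^iB$ for $i<\ell$.

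Suppose a period at level $i$ takes $u_j$ to $u_j^+$, and put $G=\int_{\mathcal I}\lambda g_j$. By the Cauchy–Schwarz inequality, $G^2\le4^{-i}\int_{\mathcal I}\lambda g_j^2$. Therefore

$$u_jG=4^{-i}\big(u_j^2-(u_j^+)^2\big)+\tfrac14 4^iG^2\le4^{-i}\big(u_j^2-(u_j^+)^2\big)+\tfrac14\int_{\mathcal I}\lambda g_j^2 .$$

Put $\omega_i=\frac34 4^{-i}$ for $i<\ell$ and $\omega_\ell=4^{-\ell}$. These numbers sum to one. With $Z_j=\sum_i\omega_i(u^{(i)})^2$, summation over the periods gives

$$\int_0^t\lambda g_ju_j\le-Z_j+\tfrac14\int_0^t\lambda g_j^2,\qquad \theta_j:=\int_0^t\lambda g_j=-2\sum_i\omega_iu^{(i)}.$$

It follows that $|\theta_j|\le9B$ and $\theta_j^2\le4Z_j$. With $Z=\sum_jZ_j$,

$$|\theta^T(w^*-w^0)|\le9NB^2+2B\sqrt{NZ}\le11NB^2+Z/2.$$

Multiply (9) by $\lambda$, integrate, and write $\Lambda=\int_0^t\lambda$. The result is

$$\tfrac14\int_0^t\lambda\|g\|^2+2\int_0^t\lambda E+\tfrac12Z\le(2\Lambda+11N)B^2.\tag{11}$$

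All terms on the left are nonnegative, and $\Lambda\le53N$. Thus $Z\le234NB^2$. A row that has reached level $\ell\ge1$ contributes at least $\frac34(9/4)^{\ell-1}B^2$ to $Z$. This proves the bound on $q_\ell$. In particular the levels are bounded, so time $53N$ is reached after finitely many periods.

Now take $t=53N$. Since $1\le\lambda+\lambda\|g\|^2/B^2$, inequality (11) gives $53N\le9\Lambda+44N$. So $\Lambda\ge N$, and the right-hand side of (11) is at most $13\Lambda B^2$. As $\bar g=\theta/\Lambda$, the bounds (10) follow. ∎

### 3.3 Choosing the Next Weights

Suppose we have $\delta>0$ and vectors $d,\hat r,\hat v$ with $0<d_j\le1$, $|\hat v_j|\le1$ and

$$\sum_j|r_j^*-\hat r_j|/d_j\le16m,\qquad\sum_jd_j|v_j^*-\hat v_j|\le\delta m/2.\tag{12}$$

Write $\varphi=\varphi_N(\delta)$. A *run* is Algorithm 3.1 with

$$B^2=32m\varphi,\qquad h=\frac{NB}{32m},\qquad H_{jj}=h^2/d_j^2,\qquad w^0=H^{1/2}\hat r+H^{-1/2}\hat v .$$

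It needs only the factorization with weights $d_j^{-2}$.

We check the hypothesis of Lemma 3.2. The vector $H^{1/2}(r^*-\hat r)$ has $\ell_1$ norm at most $16mh=NB/2$. For $H^{-1/2}(v^*-\hat v)$ there are two cases.

- If $\varphi=\delta m/N^2$, its $\ell_1$ norm is at most $\delta m/(2h)=NB/2$.
- If $\varphi^2=\delta m/N^3$, we use $d_j|v_j^*-\hat v_j|\le2$. Its squared Euclidean norm is then at most $\delta m/h^2=NB^2$.

So the lemma applies. Put $e_j=(\bar r_j-r_j(\bar x))/d_j$, which equals $\bar g_j/(2h)$ by (8). From (7), (10) and convexity,

$$\sum_j\Phi_j(\bar r_j,\bar a_j)\le416m\varphi,\qquad\|e\|_\infty\le\frac{144m}{N^2},\qquad\|e\|^2\le\frac{26624\,m^2}{N^3}.\tag{13}$$

Call $(x,d,\hat r)$ a *state of quality $\delta$* if $0<d_j\le1$, the first inequality in (12) holds, and $\sum_j\Phi_j(r_j(x),d_j)\le\delta m$. In that case $x$ is a $\delta$-solution.

**Lemma 3.3.** *From a state of quality $\delta$, at most one run produces a state of quality $660\,\varphi_N(\delta)$.*

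**Proof:** Put $\eta=144\varphi/\delta$. If $\eta>1/2$, the given state already has the required quality. Otherwise let

$$\hat v_j=\frac{\rho(r_j(x)+d_j)-\rho(r_j(x)-d_j)}{2d_j}.$$

Then $2d_j(\hat v_j-v_j^*)$ is the difference of the two numbers $\Gamma_j(r_j(x)\pm d_j)$, and both lie in $[0,\Phi_j(r_j(x),d_j)]$. Hence (12) holds. Perform a run and set

$$x^+=(1-\eta)\bar x+\eta x,\qquad(d_j^+,\hat r_j^+)=\begin{cases}\big(\bar a_j/2,\ \overline{b_jr_j}\,/\,\bar b_j\big)&\text{if }\bar a_j\le2,\\ (1,0)&\text{otherwise.}\end{cases}$$

The Cauchy–Schwarz inequality gives $\bar a_j\bar b_j\ge\mu$. In the first case, (7) therefore yields

$$|r_j^*-\hat r_j^+|/d_j^+\le2(\bar E_j+\mu)/\mu .$$

By (10) these terms sum to at most $15m$. The other rows contribute at most $\|r^*\|_1\le m$. So the first inequality in (12) is preserved.

Next, $r_j(x^+)$ differs from $(1-\eta)\bar r_j+\eta r_j(x)$ by at most $d_j|e_j|$, and $d_j^+\le(1-\eta)\bar a_j$. Apply (6) with $d'=\eta d_j$, and then convexity:

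$$\Phi_j(r_j(x^+),d_j^+)\le\Phi_j(\bar r_j,\bar a_j)+\eta\,\Phi_j(r_j(x),d_j)+2(|e_j|-\eta)_+ .$$

Summed over $j$, the first two terms give at most $(416+144)m\varphi$. If $\varphi=\delta m/N^2$, the last terms vanish by (13). Otherwise $\varphi^2=\delta m/N^3$, and they sum to at most $\|e\|^2/(2\eta)\le93m\varphi$. ∎

### 3.4 Computing with the Preconditioners

Take $N=\lceil120N_F\rceil$, so that $N^3\ge10^6m$.

Begin with a run for $d=\mathbf 1$, $\hat r=\hat v=0$ and $\delta=2$. These data satisfy (12), and the run uses the factorization of $A^TA$. By (13),

$$f(\bar x)-f^*\le416m\varphi_N(2)+2\sqrt m\,\|e\|\le1000\,m\sqrt{m/N^3}\le m.$$

Thus $(\bar x,\mathbf 1,0)$ is a state of quality 3.

Now apply Lemma 3.3 $F$ times. The first application uses $A^TA$ again, so there are at most $F$ factorizations in all. Our choice of $N$ gives $660\,\varphi_N(3\delta)\le\varphi_{N_F}(\delta)$ for every $\delta$. By induction, the state after $i\ge1$ applications has quality $\varepsilon_i(N_F)$. The last state contains an $\varepsilon$-solution.

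## 4. Implementation Details

It remains to show that a run costs $O(N)$ calls, although some rows are updated much more often than that. A product with $R$ takes three calls. When a row $j$ first reaches level 1, we compute the $j$th column of $R$, and we keep the submatrix of $R$ indexed by the rows of positive level. By Lemma 3.2 this takes $O(N)$ calls and $O(N^2)$ storage. It is the same information that a Sherman–Morrison–Woodbury correction on those rows would require.

Suppose that since some moment, at which $g=g^0$, the vectors $w$ and $z$ have changed by $\Delta w$ and $\Delta z$, both supported on a set $Q$. Then

$$g=g^0+\Delta w-R\Delta z,\qquad Rg=Rg^0+R\Delta w-\Delta z,$$

$$\|g\|^2=\|g^0\|^2+2\Delta w^Tg^0-2\Delta z^TRg^0+\|\Delta w\|^2+\|\Delta z\|^2-2\Delta w^TR\Delta z .$$

So $g_Q$, $(Rg)_Q$ and $\|g\|$ can be updated from $R_{QQ}$ in $O(|Q|^2)$ operations. At the same cost, $\int\lambda g_Q$ is obtained from $\int\lambda$, $\int\lambda w_Q$ and $\int\lambda z_Q$.

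The periods at level $\ell$ lie on the grid of spacing $4^{-\ell}$. Inside one interval of this grid only rows of higher level change. We process such an interval recursively.

1. Receive $\|g\|$, and the entries of $g$ and $Rg$ on the rows of level at least $\ell$.
2. If some row has level above $\ell$, process the four quarters in turn, updating these data between quarters. Otherwise everything is constant on the interval.
3. Update the rows of level $\ell$, and add their contributions to the averages.
4. Return $\int\lambda$, together with $\int\lambda w$ and $\int\lambda z$ on the rows of level at least $\ell$.

Apart from the recursive calls, an interval of level 0 takes $O(1)$ products with $R$ and $O(m+q_1^2)$ operations and chord evaluations. An interval of level $\ell\ge1$ takes $O(q_\ell^2)$ operations and chord evaluations, and no calls. By Lemma 3.2,

$$\sum_{\ell\ge1}4^\ell q_\ell^2=O(N^2)\sum_{\ell\ge1}(64/81)^\ell=O(N^2).$$

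The vector $\bar x$ is found from $\bar r$ and $\bar v$ with two more calls. A run therefore takes $O(N)$ calls, $O(N(m+N^2))$ other work and $O(m+N^2)$ storage. There are at most $F+1$ runs, so Theorem 2.1 is proved. ∎

For $N_F\le\sqrt m$, the extra work is $O(m)$ per call on average.

## 5. Worst-Case Test Problems

We now prove Theorem 2.2. The notation of Sections 3 and 4 is no longer in force.

An adversary answers the calls without fixing $A$. It commits only to a subspace $U$ of the range of $A$ and a subspace $V$ of the null space of $A^T$. For each new weight matrix it sets aside two groups of rows, which absorb all calls made with those weights. The rows not yet used remain free for later factorizations.

### 5.1 Absorbing One Back-Substitution

A *configuration* consists of subspaces $U,V\subseteq\mathbb R^m$, an index set $J$, and matrices $X,Y$ with $m$ rows and with columns indexed by $J$, such that

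$$U\perp V,\qquad\operatorname{range}X\perp V,\qquad\operatorname{range}Y\perp U,\qquad X^TY=I.$$

**Lemma 5.1.** *Let a configuration, a weight matrix $H$ and vectors $b,p,p'$ be given. Suppose that $H^{1/2}p$ and $H^{-1/2}p'$ are orthogonal to each other and to*

$$H^{1/2}b,\quad H^{1/2}U,\quad H^{-1/2}V,\quad\operatorname{range}H^{1/2}X,\quad\operatorname{range}H^{-1/2}Y,$$

*and that the product of their norms is at least 2. Then there are $\xi,\xi'\in\mathbb R^J$ of norm at most 1 with the following property. For each of the four choices of signs, there is a splitting $b=u+H^{-1}v$ for which*

$$U+\operatorname{span}u,\quad V+\operatorname{span}v,\quad J,\quad X\pm p\xi^T,\quad Y\pm p'\xi'^T$$

*is a configuration.*

**Proof:** Scaling as in the hypothesis, we may assume $H=I$. Let $\tilde b,\tilde X,\tilde Y$ be the projections of $b,X,Y$ onto $(U+V)^\perp$. Then $\tilde X^T\tilde Y=I$. For $a,a'\in\mathbb R^J$ define

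$$G(a,a')=\big(\tilde Xa-\tilde Ya',\ \|p\|a,\ \|p'\|a'\big).$$

Since $\|p\|\|p'\|\ge2$,

$$\|G(a,a')\|^2=\|\tilde Xa+\tilde Ya'\|^2-4a^Ta'+\|p\|^2\|a\|^2+\|p'\|^2\|a'\|^2\ge\|\tilde Xa+\tilde Ya'\|^2.$$

Hence $G(a,a')\mapsto\tilde b^T(\tilde Xa+\tilde Ya')$ is a linear functional of norm at most $\|\tilde b\|$ on the range of $G$. Its representing vector $(w_0,\xi_0,\xi_0')$ in that range satisfies

$$\tilde X^T(\tilde b-w_0)=\|p\|\xi_0,\qquad\tilde Y^T(\tilde b+w_0)=\|p'\|\xi_0',\tag{14}$$

and $\|w_0\|^2+\|\xi_0\|^2+\|\xi_0'\|^2\le\|\tilde b\|^2$.

Choose $\alpha\ge\|\xi_0\|$ and $\alpha'\ge\|\xi_0'\|$ with $\|w_0\|^2+\alpha^2+\alpha'^2=\|\tilde b\|^2$. Put $\xi=\xi_0/\alpha$ and $\xi'=\xi_0'/\alpha'$, reading $0/0$ as 0. These vectors do not depend on the signs of $p$ and $p'$, so it suffices to treat the plus signs. Let

$$w=w_0+\alpha\,p/\|p\|-\alpha'p'/\|p'\|.$$

Then $w\in(U+V)^\perp$ and $\|w\|=\|\tilde b\|$, so $\tilde b+w\perp\tilde b-w$. By (14),

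$$(X+p\xi^T)^T(\tilde b-w)=0,\qquad(Y+p'\xi'^T)^T(\tilde b+w)=0.$$

Take $u=(\tilde b+w)/2$ plus the component of $b$ in $U$, and $v=(\tilde b-w)/2$ plus the component of $b$ in $V$. ∎

### 5.2 The Adversary

Append to the method one product $Ax$ at its output $x$, and let $S\ge1$ bound the resulting number of calls. Put $N=N_F(m,20\varepsilon)$ and $\varepsilon_i=\varepsilon_i(N)$, so that $\varepsilon_F=20\varepsilon$. By (5), $N\ge N_F(m,\varepsilon)/20$. It therefore suffices to derive a contradiction from

$$S\le c\,\min\{n,N\}/F^2,\tag{15}$$

where $c$ is a sufficiently small absolute constant.

Choose disjoint blocks $J_0,\dots,J_{F+1}\subseteq\{2,\dots,m\}$, each of the even size $M=2\lfloor(m-1)/(2F+4)\rfloor$. Set

$$k=k_0'=40S,\qquad\tau=\frac{\sqrt M}{2k(F+1)},\qquad\tau_0'=\frac1{\sqrt M},$$

$$k_i'=\max\{k,\lceil M\varepsilon_{i-1}/8\rceil\},\qquad\tau_i'=\frac{64S}{\tau\sqrt{kk_i'}}\qquad(1\le i\le F).$$

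By (15), $M\ge m/(4F)$ and $k\le k_i'\le M/4$.

Initially $U=\{0\}$, $V=\operatorname{span}\mathbf 1$, and $J$ is the union of the blocks. We extend vectors in $\mathbb R^J$ by zeros. At all times $X$ and $Y$ will have the form

$$Xa=a-(\mathbf 1^Ta)\mathbf 1_{\{1\}}+\sum_tp_t\,\xi_t^Ta,\qquad Ya=a+\sum_tp_t'\,\xi_t'^Ta.\tag{16}$$

The sums run over the applications of Lemma 5.1 so far, of which there will be at most $S$. The construction also keeps $\dim U\le3S+1$ and $\dim V\le2S+2$.

Let $H_1,H_2,\dots$ be the weight matrices of the method, in order of first use. The adversary has one weight matrix $H_0$ of its own. It equals a large constant on half of $J_0$ and equals 1 elsewhere.

**Opening a block.** Block $J_0$ is opened at the start. Block $J_i$, $1\le i\le F$, is opened when $H_i$ first appears. Split $J_i$ into equal upper and lower halves, so that every weight of $H_i$ in the upper half is at least every weight in the lower half.

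We choose disjoint sets $T_i,T_i'\subseteq J_i$, containing respectively $k$ and $k_i'$ elements of each half. Write $\nu=2k/\sqrt M$, $\nu_i'=2k_i'/\sqrt M$ and $a_i=\mathbf 1_{J_i}/\sqrt M$. We require that

$$\sum_t|\xi_t^T(\mathbf 1_{T_i}-\nu a_i)|\le\nu\sqrt S,\qquad\sum_t|\xi_t'^T(\mathbf 1_{T_i'}-\nu_i'a_i)|\le\nu_i'\sqrt S.\tag{17}$$

To see that this is possible, choose the two sets uniformly at random. For $\|\xi\|\le1$, the variable $\xi^T\mathbf 1_{T_i}$ has mean $\nu\xi^Ta_i$ and variance at most $|T_i|/M$, and similarly for $T_i'$. Divide the two sums in (17) by $\sqrt{|T_i|/M}$ and $\sqrt{|T_i'|/M}$. The total then has expectation at most $2S$, so some choice makes each quotient at most $2S$. This implies (17), because $|T_i|,|T_i'|\ge4S$.

Add $u_i=X\mathbf 1_{T_i}$ to $U$ and $v_i=Y\mathbf 1_{T_i'}$ to $V$. Then delete $J_i$ from $J$, together with its columns of $X$ and $Y$. Since $X^TY=I$, the result is a configuration.

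Let $C_i$ be the part of $T_i$ in the upper half, and let $C_i'$ be the part of $T_i'$ in the lower half. We call these sets *buffers*.

**Splitting a vector $b$ with weights $H_i$.** We apply Lemma 5.1 with

$$p=\frac{\tau}{4\sqrt S}\,\hat p,\qquad p'=\frac{\tau_i'}{4\sqrt S}\,\hat p',$$

where $\hat p$ and $\hat p'$ are supported on $C_i$ and $C_i'$ and have entries in $[-1,1]$.

The conditions $p^Tp'=0$, $Y^Tp=0$ and $X^Tp'=0$ hold because of the supports. By (16), the rows of $X$ in $C_i$ have rank at most $S$, and so do the rows of $Y$ in $C_i'$. The remaining orthogonality conditions are therefore at most $6S+4\le k/4$ linear equations on each vector.

We describe the choice of $\hat p$ on the buffer $C=C_i$; the choice of $\hat p'$ on $C_i'$ is the same. Let $K$ have the orthonormal columns $a_0,\dots,a_{F+1}$. Let $W=\sum_t\hat p_t(K^T\xi_t)^T$, summed over the earlier uses of this buffer. We maintain that each use increases the squared Frobenius norm of $W$ by at most $|C|$. Then at most $|C|/4$ rows of $W$ have norm at least $2\sqrt S$. We require $\hat p$ to vanish on those rows.

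The admissible vectors form a subspace of dimension at least $|C|/2$. Take $\hat p$ to be an extreme point of its intersection with the cube $[-1,1]^C$. At least $|C|/2$ of its entries equal $\pm1$. Once Lemma 5.1 has supplied $\xi$, choose the sign of $\hat p$ so that the new term has nonpositive inner product with $W$. This maintains the Frobenius bound. A row of $W$ moves by at most 1 per use, and stops moving once its norm reaches $2\sqrt S$. So every row always has norm at most $3\sqrt S$.

For $i\ge1$, the ordering of the weights gives

$$\|H_i^{1/2}p\|\,\|H_i^{-1/2}p'\|\ge\|p\|\|p'\|\ge\frac{\tau\tau_i'\sqrt{kk_i'}}{32S}=2,$$

as the lemma requires. For $i=0$ the norm condition holds if the constant in $H_0$ is large enough.

The row bound on $W$ shows that, for an unopened block $J_i$, the entries of $Xa_i$ on any buffer $C_l$ are at most $\frac34\tau$ in absolute value. Those of $Ya_i$ on $C_l'$ are at most $\frac34\tau_l'$. Together with (17), this gives, for $l<i$,

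$$|u_i|\le\nu\tau\ \text{ on }C_l,\qquad|v_i|\le\nu_i'\tau_l'\ \text{ on }C_l'.\tag{18}$$

**Answering the calls.** The adversary defines $A$ on a growing subspace of $\mathbb R^n$, as a map onto $U$ with $\|H_0^{1/2}Ax\|=\|x\|$. When $U$ gains a dimension, the domain gains one too.

If the method submits a vector of $\mathbb R^n$ outside the domain, we adjoin it to the domain. We then enlarge $U$ by a vector that is supported on $T_0$, orthogonal to $V$ and not in $U$. Such a vector exists because $|T_0|=80S$, and it is orthogonal to the range of $Y$ by (16).

- A call $Ax$ is answered from this partial definition.
- For a call $A^Th$, split $b=H_0^{-1}h$ with weights $H_0$, and return the $x$ with $Ax=u$.
- For a call $(A^TH_iA)^{-1}h$, split $b=H_i^{-1}H_0Ah$ with weights $H_i$, and return the $x$ with $Ax=u$.

Each call adds at most two dimensions to $U$ and one to $V$. Each of the at most $S+1$ openings adds at most one to both. This confirms the dimension bounds above.

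Let $L$ be any $n$-dimensional subspace with $U\subseteq L\subseteq V^\perp$. Extend $A$ to a matrix with range $L$ and $A^TH_0A=I$. Every splitting then satisfies $A^THb=A^THu$, so every answer is correct for this matrix.

### 5.3 The Remaining Error

We first build vectors in $U$ and $V$ that dominate the perturbations on the buffers. Starting from $z_{-1}=z_{-1}'=0$, define for each opened block

$$z_i=z_{i-1}+\tau(u_i+\nu z_{i-1})\in U,\qquad z_i'=z_{i-1}'+\tau_i'(v_i+\nu_i'z_{i-1}')\in V.$$

By (16), (18) and induction, these vectors have the following properties.

- The vector $z_i$ is supported on $\{1\}\cup T_0\cup\dots\cup T_i$. It is nonnegative outside row 1, and is at least $\tau$ on $C_0,\dots,C_i$.
- The vector $z_i'$ is supported on $T_0'\cup\dots\cup T_i'$. It is nonnegative, and is at least $\tau_l'$ on $C_l'$ for $l\le i$.

The first entry of $u_i$ is $-2k$, and $\tau\nu=1/(F+1)$. Hence

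$$-(z_i)_1\le2k\tau\sum_{l=0}^F\Big(1+\frac1{F+1}\Big)^l\le2\sqrt M.\tag{19}$$

**Lemma 5.2.** *For every opened block, $\|z_i'\|_\infty\le3/(\varepsilon_i\sqrt M)$.*

**Proof:** We have $\|z_0'\|_\infty=1/\sqrt M$. For $i\ge1$, (18) gives

$$\|z_i'\|_\infty\le\max\{\tau_i',\ (1+2\tau_i'\nu_i')\|z_{i-1}'\|_\infty\}.\tag{20}$$

Write $\tau_i'=\kappa/\sqrt{Mk_i'}$, where $\kappa=128(F+1)S\sqrt k$. By (15), $\kappa\le1620\,c^{3/2}N^{3/2}/F^2$. Using $k_i'\ge M\varepsilon_{i-1}/8$, the first term in (2), and $m/M\le4F$, we get

$$\tau_i'\varepsilon_i\sqrt M\le\kappa\sqrt{32F}/N^{3/2}\le1.$$

Next consider $2\tau_i'\nu_i'\,\varepsilon_i/\varepsilon_{i-1}=4\kappa\sqrt{k_i'}\,\varepsilon_i/(M\varepsilon_{i-1})$.

- If $k_i'=k$, the second term in (2) bounds it by $16F\kappa\sqrt{40S}/N^2$.
- Otherwise $k_i'\le M\varepsilon_{i-1}/4$, and the first term in (2) bounds it by $4\sqrt F\,\kappa/N^{3/2}$.

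For small $c$, both bounds are at most $1/F$. Since $\varepsilon_i\le\varepsilon_{i-1}$, induction in (20) gives $\|z_i'\|_\infty\varepsilon_i\sqrt M\le(1+1/F)^i\le3$. ∎

**Proof of Theorem 2.2:** Let $a=a_{F+1}$, whose block is never opened, and put

$$y_0=3\sqrt M\,\mathbf 1_{\{1\}}-a,\qquad\text{so that}\qquad\mathbf 1^Ty_0=2\sqrt M.$$

By (3) there is $C_\varepsilon\ge0$ with $(1-\varepsilon/4)|t|-C_\varepsilon\le\rho(t)\le|t|$ for all $t$. Choose $\Lambda>0$ so large that $D_0=2\sqrt M\Lambda$ satisfies $mC_\varepsilon\le\varepsilon D_0/4$. Give the method the data $y=\Lambda y_0$ and $D=2D_0$, and answer its calls as above. Let $z$ and $z'$ be the vectors belonging to the last opened block.

*There is a small residual.* The vector $Xa+z$ lies in $V^\perp$. By (15) and $n\le m/2$, we can choose $L$ to contain it. The vector $y_0+Xa+z$ is nonnegative:

- it vanishes on $J_{F+1}$;
- on the buffers $C_l$ we have $|Xa|\le\tau\le z$;
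- its first entry is $2\sqrt M+(z)_1\ge0$, by (19);
- elsewhere it equals $z$.

Since $\mathbf 1\in V$, its $\ell_1$ norm is $\mathbf 1^Ty_0=2\sqrt M$. Hence $f^*\le D_0$. Every minimizer then has

$$\|r(x^*)\|_1\le\frac{D_0+mC_\varepsilon}{1-\varepsilon/4}\le D.$$

So at every stage the answers agree with a valid instance. The method must therefore respect its budgets and return some $x$. Because of the appended call, $Ax\in U$.

*The returned residual is larger.* The vector $s=Ya+z'$ is orthogonal to $U$. It equals $a$ on $J_{F+1}$ and vanishes in row 1, so $s^Ty_0=-1$. On all other rows $0\le s\le2z'$. By Lemma 5.2, every entry of $s$ lies in $[0,6/(\varepsilon_F\sqrt M)]$. Thus

$$v=\mathbf 1-\tfrac13\varepsilon_F\sqrt M\,s$$

has $\|v\|_\infty\le1$ and is orthogonal to $U$. It follows that

$$\|y-Ax\|_1\ge v^Ty=(1+\varepsilon_F/6)D_0\ge(1+3\varepsilon)D_0 .$$

Therefore

$$f(x)-f^*\ge\big[(1-\varepsilon/4)(1+3\varepsilon)-\varepsilon/4-1\big]D_0>2\varepsilon D_0=\varepsilon D.$$

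So $x$ is not an $\varepsilon$-solution, and (15) is impossible. ∎

## 6. Conclusion

For deterministic methods built from products and back-substitutions, recursion (2) gives the worst-case value of each factorization in convex robust regression. At moderate accuracy the first few refactorizations bring nearly all of the gain described by (5). At high accuracy each further factorization adds about $\log_2(N^2/m)$ correct bits, when $N>\sqrt m$ back-substitutions are available.

The upper and lower bounds differ by a factor $O(F^3)$. The lower bound does not cover randomized methods, or methods that inspect the entries of $A$ or of its factors, and its test matrices need not be sparse. The upper bound assumes exact arithmetic and has large constants, and we have not tested it numerically. Whether randomization improves the exponents in Table 1 is left open.
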